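\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\U}{\mathbb{U}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Pk}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\sloppy
\title{Universal Q-Learning for Non-Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Q-learning on a single trajectory of an arbitrary controlled process with finitely many actions and observations. We assume no Markov property, stationarity, ergodicity or mixing, and the learner acts on its own estimates. The algorithm is finite-memory Q-learning with Boltzmann exploration, in which the probability of each action is stored in the memory and divides the learning rate. We show that it is \emph{universal}: on every process, its average cost exceeds by at most $\epsilon$ the average of the normalized discounted costs that any finite-state controller would incur from the same histories. For fixed accuracy, discount factor and alphabets, a memory of length $O(\log M)$ and polynomially many steps suffice against all controllers with $M$ states. With slowly varying parameters, the guarantee holds almost surely with $\epsilon=0$. In contrast, the standard iteration can have a bad fixed point for every memory length.

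For general function approximation, we determine the optimal learning rate over all processes up to logarithmic factors. Finally, for partially observed Markov decision processes on Borel spaces, we show that the same Q-learning algorithm is near optimal among all admissible policies, without filter stability or ergodicity.
\end{abstract}

\section{Introduction}

Q-learning \cite{watkins} is routinely applied to data that do not come from a Markov decision process (MDP). The variable used as the state is a quantized measurement or a window of recent observations. The system behind it may drift, have long memory, or contain other learners.

The usual analysis of this situation has two steps. An ergodicity condition, imposed under a fixed exploration policy, shows that the iterates converge to the solution of an auxiliary MDP. A second condition, such as filter stability, shows that this MDP is close to the true system. Kara \cite{kara26} carries out this program under function approximation. That paper asks for the minimal assumptions, and it leaves open the comparison with the true dynamics outside of partially observed MDPs (POMDPs).

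In this paper, we show that a performance guarantee needs neither condition. We do not try to prove that the iterates converge. Instead, we compare the costs paid by the learner with the true costs of other controllers, along the trajectory that the learner generates. We consider the following questions:
\begin{itemize}
\item Can Q-learning be guaranteed to perform well when nothing is assumed about the process?
\item What do the learned values mean if they have no limit?
\item How much memory and how much data does such a guarantee require?
\end{itemize}

\subsection{Related Work}

The convergence of Q-learning with a non-Markov state is studied in \cite{singh94,ky23,chandak,ky24}, and \cite{kara26} extends this analysis to policy evaluation with linear function approximation and to quantized Q-learning. These results require the data to be ergodic. The accompanying bounds for finite-memory control of POMDPs \cite{ky22,ky23,kby25,kara26,jordan26} are stated in terms of filter stability. When the policy follows the iterates, fixed points exist under continuous action selection \cite{perkins}, but with function approximation convergence cannot be guaranteed even for MDPs \cite{mehta26}.

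A second line of work gives learners that are asymptotically optimal over a class of models. Examples are connected finite POMDPs \cite{evendar}, Markov models of unknown finite order \cite{farias}, and countable classes of general environments \cite{lattimore,leike}. The closest result for Q-learning is due to Dong, Van Roy and Zhou \cite{dong}. They allow a general environment, and their average regret contains a non-vanishing term that measures how much the optimal values differ between histories with the same agent state. Our bound has no term that depends on the environment.

For arbitrary reactive environments, no learner can match the cost that another policy would have incurred from time zero \cite{arora}. We compare from the histories of the learner, as in \cite{lattimore,leike}. Elelimy et al.\ \cite{elelimy} propose a criterion of this kind for general history processes, under the name deviation regret, and show how to estimate it. Here we show how to control it, for deviations to a given policy.

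For prediction, a theory without assumptions is classical. Feder, Merhav and Gutman \cite{fmg}, building on \cite{ziv}, show that finite-window predictors match all finite-state predictors on every individual sequence. Related results cover losses with memory \cite{merhav} and hidden Markov models \cite{sharan}. In these works the decisions do not affect the sequence. Our main theorem is a counterpart for control, and Lemma \ref{entropy_lem} is a form of the entropy argument of \cite{fmg,sharan}.

Several other ingredients are also known. Dividing the learning rate by the action probability is due to Leslie and Collins \cite{leslie}, for matrix games. Conditioning on the probability of a treatment in order to remove confounding is the idea behind the propensity score \cite{rosenbaum}. We use the importance sampling estimator of \cite{precup}, and the splitting of a multi-step deviation into weighted one-step terms is in the spirit of \cite{zinkevich}. The role of on-policy weights in performance bounds for state aggregation was identified in \cite{vanroy06}. The new observation is that, once the action probabilities are part of the state, the weighted temporal differences of \emph{every} competing policy telescope along the Q-learning iteration.

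\subsection{Problem Formulation}\label{form_sec}

Let $\U$ and $\Y$ be finite sets of actions and observations, with $A:=|\U|\geq 2$. At time $t$, the decision maker knows the history
\[
I_t=(U_0,Y_1,\dots,U_{t-1},Y_t),
\]
applies $U_t$, observes $Y_{t+1}$, and pays $C_t=c(U_t,Y_{t+1})\in[0,1]$. We write $\F_t=\sigma(I_t)$ and use the following terms:
\begin{itemize}
\item A \emph{process} is any stochastic kernel $\Pk(y|h,u)$, which gives the law of $Y_{t+1}$ when $I_t=h$ and $U_t=u$.
\item A \emph{policy} is any stochastic kernel $\gamma(u|h)$. Its continuation after $h$ is the policy $\gamma[h](u|h'):=\gamma(u|hh')$.
\item A \emph{controller with $M$ states} is a policy whose action law depends on $I_t$ only through a variable $m_t\in\{1,\dots,M\}$, where $m_0$ is fixed and $m_{t+1}=F(m_t,U_t,Y_{t+1})$ for some function $F$.
\end{itemize}
A continuous state process, as in \cite{kara26}, enters through its quantized version. A cost in $[0,1]$ that is not a function of the observation is replaced by a random bit with the same mean, and this bit is appended to the observation.

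For $\beta\in(0,1)$ and a history $h$ of length $t$, the true cost of handing control to $\gamma$ after $h$ is
\[
J_\beta(h,\gamma):=(1-\beta)\,E^{\gamma}\Big[\sum_{k=0}^\infty\beta^kC_{t+k}\,\Big|\,I_t=h\Big]\in[0,1].
\]
The \emph{regret} of a learner against $\gamma$ is
\begin{align}\label{regret}
R_T(\gamma):=\sum_{t=0}^{T-1}\big(C_t-J_\beta(I_t,\gamma)\big).
\end{align}
Let $G_t:=(1-\beta)\sum_{k\geq0}\beta^kC_{t+k}$ be the discounted cost realized by the learner. Summing $G_t=(1-\beta)C_t+\beta G_{t+1}$ gives
\begin{align}\label{CG}
\Big|\sum_{t=0}^{T-1}(C_t-G_t)\Big|\leq\frac{1}{1-\beta}.
\end{align}
Thus $R_T(\gamma)/T$ is, up to a vanishing term, the average gain from switching to $\gamma$. If the observations form a fixed sequence and $\gamma$ reads only the observations, then (\ref{regret}) is the usual regret of sequential decision theory, up to a constant.

We now define the algorithm. Its parameters are a memory length $N\geq1$, an integer $K>A$, a temperature $\tau\in(0,1]$ and a learning rate $\alpha\in(0,1/K]$. The action $U_t$ is drawn from a distribution $p_t$ with values in $\{1/K,2/K,\dots,1\}$. The learner records the letter $Z_t$ and uses the last $N$ letters as its state:
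\[
Z_t:=\big(U_t,\,p_t(U_t),\,Y_{t+1}\big),\qquad S_t:=(Z_{t-N},\dots,Z_{t-1}).
\]
Letters with a negative index are set to a fixed value. We write $\Z$ for the set of letters and $D:=|\Z|^N=(AK|\Y|)^N$ for the number of states. Given a table $Q_t:\Z^N\times\U\to[0,1]$, let
\[
\sigma_t(u):=\frac{\exp(-Q_t(S_t,u)/\tau)}{\sum_v\exp(-Q_t(S_t,v)/\tau)}.
\]
The distribution $p_t$ gives mass $\lceil(K-A)\sigma_t(u)\rceil/K$ to each $u$, and adds the remaining mass to the first action. Hence
\begin{align}\label{round}
p_t(u)\geq\max\{1/K,\ (1-A/K)\sigma_t(u)\}.
\end{align}
Starting from $Q_0=0$, only the visited entry is updated:
\begin{align}\label{iter}
Q_{t+1}(S_t,U_t)&=Q_t(S_t,U_t)+\frac{\alpha}{p_t(U_t)}\,\delta_t,\\
\delta_t&:=(1-\beta)C_t+\beta\min_vQ_t(S_{t+1},v)-Q_t(S_t,U_t).\nonumber
\end{align}
Since $\alpha K\leq1$, the table stays in $[0,1]$ and $|\delta_t|\leq1$. Note that $Q_t$, $S_t$ and $p_t$ are functions of $I_t$. We denote the learned value by $V_t:=\min_vQ_t(S_t,v)$.

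Our results are as follows:
\begin{itemize}
\item \textbf{Q-Learning (Section \ref{q_sec}):} We analyze (\ref{iter}) on an arbitrary process.
\begin{itemize}
\item In Section \ref{bad_sec}, we show that for every memory length the standard iteration can have a fixed point with linear regret against a constant action.
\item In Sections \ref{calib_sec} and \ref{opt_sec}, we show that the values $V_t$ agree on average with the costs that the learner goes on to pay, and that on average they lie below the cost of any other policy.
\item In Section \ref{main_sec}, we prove the main result, Theorem \ref{main_thm}. It bounds the regret against all controllers with $M$ states, uniformly over all processes.
\item In Section \ref{as_sec}, we let the parameters vary and obtain $\limsup_TR_T(\gamma)/T\leq0$ almost surely for all finite-state controllers.
\end{itemize}
\item \textbf{Function Approximation (Section \ref{rate_sec}):} If $\beta A>1$, the optimal worst-case regret against a class of $e^\ell$ policies is $T^{1-\kappa}\ell^{\kappa}$ up to logarithmic factors, where $\kappa=\log(1/\beta)/\log(A/\beta)$. The upper bound applies to policies built from arbitrary basis functions.
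\item \textbf{POMDPs (Section \ref{pomdp_sec}):} Under a compactness condition on the transition kernel, (\ref{iter}) is near optimal among all admissible policies. With finitely many observations we obtain exact asymptotic optimality, and also average cost optimality when the optimality equation has a bounded solution.
\end{itemize}

\begin{remark}
Logarithms are natural, and $\|\mu-\nu\|_{TV}=\sup_B|\mu(B)-\nu(B)|$. For $0\leq n\leq N$, we write $S^n_t:=(Z_{t-n},\dots,Z_{t-1})$. The integer $H\in\{1,\dots,N\}$ is a truncation horizon that appears only in the analysis. We use the abbreviations
\[
\epsilon_0:=\frac{1}{1-\beta}\Big(\frac AK+\tau\log A+\frac{\alpha K^2}{\tau}\Big),\qquad
r_T:=\frac{DMK^H\sqrt H}{\alpha(1-\beta)\sqrt T},
\]
where $M\geq1$ is given by the context.
\end{remark}

\section{Q-Learning for Arbitrary Non-Markov Processes}\label{q_sec}

\subsection{Fixed Points of the Standard Iteration}\label{bad_sec}

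In this subsection only, the state consists of the last $N$ action--observation pairs, without the action probabilities. Suppose that the data are generated by a fixed policy that uses this state, gives every action positive probability, and makes the data ergodic. With learning rates inverse to the visit counts, standard Q-learning then converges to the optimal Q-values of the \emph{stationary regime MDP} \cite{ky24}, \cite[Section 3.2]{kara26}. The costs and transitions of this MDP are the conditional means and conditional laws under the stationary distribution.

We call the policy \emph{self-consistent} at exploration rate $\epsilon$ if it plays the unique minimizer of these Q-values with probability $1-\epsilon$. Such a policy corresponds to a fixed point of $\epsilon$-greedy Q-learning.

\begin{prop}\label{bad_prop}
For every $N\geq1$, $\beta\in(0,1)$ and $\epsilon\in(0,1/2)$, there are a process with $|\U|=2$ and $|\Y|=12$, and a self-consistent policy, under which
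\[
\lim_{T\to\infty}\frac1TE[R_T(\gamma)]\geq\frac{\beta}{16}
\]
for a policy $\gamma$ that always plays the same action.
\end{prop}

\begin{proof}
Let $\U=\{0,1\}$, let $\xi_t$ be independent fair bits, and put $b_t:=\xi_{t-N}$. Variables with a negative index are zero. Define
\[
a(b,1)=0,\qquad a(1,0)=1,\qquad a(0,0)=\beta/2,\qquad d_t:=b_{t-1}U_{t-1}.
\]
The observation is $Y_{t+1}=(\xi_t,a(b_t,U_t),d_t)$, and the cost is $C_t=(a(b_t,U_t)+d_t)/2$. The bit $b_t$ is the oldest one in the window. Consider the policy that plays $U_t=b_t$ with probability $1-\epsilon$.

Under this policy the pairs $(b_t,U_t)$, $t\geq N$, are independent and identically distributed. The state at time $t$ involves $b_{t-1}$ only through $U_{t-1}$ and $a(b_{t-1},U_{t-1})$, and the latter is zero when $U_{t-1}=1$. Hence the conditional mean of $d_t$ given the state and the action is $(1-\epsilon)U_{t-1}$.

In the stationary regime MDP, the bits therefore evolve independently of the actions, and the action $u$ taken at $b_t=b$ contributes a positive multiple of
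\[
a(b,u)+\beta(1-\epsilon)u
\]
to the discounted cost. Since $\beta/2<\beta(1-\epsilon)<1$, the unique minimizer is $u=b$. So the policy is self-consistent.

For $t>N$ we have $E[C_t]=1/4+(1-\epsilon)\beta/8$. For the policy $\gamma$ that always plays $1$, we have $E[J_\beta(I_t,\gamma)]=(1-\beta)(1-\epsilon)/4+\beta/4\leq1/4$.
\end{proof}

In this example, the action depends on information that then leaves the window. The action $1$ is blamed for a cost that it causes only in the situations where the learner prefers it. Recording $p_t(U_t)$ separates these situations from the others.

\begin{remark}
The Boltzmann smoothing addresses a different problem. Suppose that $A=2$ and that a learner plays some function of the history with probability $1-\epsilon$. The process that charges $1$ for this action and $0$ for the other one gives $E[R_T(\gamma)]=(1/2-\epsilon)T$ against the uniform policy.
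\end{remark}

\subsection{Interpretation of the Learned Values}\label{calib_sec}

We first show that $V_t$ is a calibrated forecast of the learner's own discounted cost. We will use the fact that, on every history,
\begin{align}\label{lag}
\big|\min_vQ_t(S_{t+1},v)-V_{t+1}\big|\leq\alpha K.
\end{align}

\begin{prop}\label{calib_prop}
Let $n+H\leq N$ and $f:\Z^n\to[-1,1]$. For every process,
\[
\Big|\frac1TE\sum_{t=0}^{T-1}f(S^n_t)(G_t-V_t)\Big|\leq\beta^H+\epsilon_0+\frac{D}{\alpha(1-\beta)T}.
\]
\end{prop}

\begin{proof}
Let $e_t:=(1-\beta)C_t+\beta V_{t+1}-V_t$. We first show that, for any $g:\Z^N\to[-1,1]$ and $k\geq0$,
\begin{align}\label{orth}
\Big|E\sum_{t=k}^{T+k-1}g(S_t)e_t\Big|\leq\frac D\alpha+(1-\beta)\epsilon_0T.
\end{align}
The function $\varphi(q):=-\tau\log\big(A^{-1}\sum_ue^{-q_u/\tau}\big)$ maps $[0,1]^{A}$ into $[0,1]$. Its gradient at $Q_t(S_t,\cdot)$ is $\sigma_t$, and $|\partial^2\varphi/\partial q_u^2|\leq1/(4\tau)$. Define
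\begin{align*}
\Psi_t&:=\sum_{s}g(s)\varphi(Q_t(s,\cdot)),\\
x_t(u)&:=E\big[(1-\beta)C_t+\beta\min_vQ_t(S_{t+1},v)\,\big|\,\F_t,U_t=u\big]\in[0,1],\\
\bar\delta_t&:=\sum_u\sigma_t(u)\big(x_t(u)-Q_t(S_t,u)\big).
\end{align*}
At time $t$, one entry of the table changes by $\alpha\delta_t/p_t(U_t)$. Taylor's formula and $E[p_t(U_t)^{-2}|\F_t]\leq AK$ give
\[
\Big|\frac1\alpha E[\Psi_{t+1}-\Psi_t|\F_t]-g(S_t)\bar\delta_t\Big|\leq\frac{\alpha AK}{8\tau}.
\]
Next we compare $\bar\delta_t$ with $E[e_t|\F_t]$. By (\ref{lag}), the latter is within $\alpha K$ of $\sum_up_t(u)x_t(u)-V_t$. By (\ref{round}), replacing $p_t$ with $\sigma_t$ changes this by at most $A/K$. Since $\sigma_t$ minimizes the mean of $Q_t(S_t,\cdot)$ minus $\tau$ times the entropy, we also have $0\leq\sum_u\sigma_t(u)Q_t(S_t,u)-V_t\leq\tau\log A$. Therefore
\[
\big|E[e_t|\F_t]-\bar\delta_t\big|\leq\alpha K+\frac AK+\tau\log A.
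\]
Summing over $t$ proves (\ref{orth}), because $|\Psi_{T+k}-\Psi_k|\leq D$ and $\alpha K+\alpha AK/(8\tau)\leq\alpha K^2/\tau$.

Finally,
\[
G_t-V_t=\sum_{k=0}^{H-1}\beta^ke_{t+k}+\beta^H(G_{t+H}-V_{t+H}).
\]
For $k<H$, the word $S^n_t$ is a part of $S_{t+k}$, so $f(S^n_t)=g_k(S_{t+k})$ for some function $g_k$. We apply (\ref{orth}) to each $g_k$ and sum with the weights $\beta^k$.
\end{proof}

Taking $f=1$, using (\ref{CG}), and shifting the time index by any $n\leq N$, we obtain
\begin{align}\label{cost_value}
\frac1TE\sum_{t=0}^{T-1}C_t\leq\frac1TE\sum_{t=0}^{T-1}V_{t+n}+\beta^H+\epsilon_0+3r_T.
\end{align}

\subsection{Comparison with Other Policies}\label{opt_sec}

Let $\gamma$ be a policy that starts at time $t$ with an empty history. Define
\begin{align*}
W_{t,k}(\gamma)&:=\prod_{i=0}^{k-1}\frac{\gamma(U_{t+i}|U_t,Y_{t+1},\dots,U_{t+i-1},Y_{t+i})}{p_{t+i}(U_{t+i})},\\
\hat G_t(\gamma)&:=(1-\beta)\sum_{k=0}^{H-1}\beta^kW_{t,k+1}(\gamma)C_{t+k}.
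\end{align*}
Multiplication by $W_{t,k}(\gamma)$ changes the law of the next $k$ steps to the law under $\gamma$. Hence $E[\hat G_t(\gamma)|\F_t]$ is the cost of $\gamma$ truncated after $H$ steps. In particular, since costs are nonnegative,
\begin{align}\label{unbiased}
E\big[\hat G_t(\gamma[I_t])\,\big|\,\F_t\big]\leq J_\beta(I_t,\gamma).
\end{align}
Because the letters contain the action probabilities, $W_{t,k}(\gamma)$ is a function of $(Z_t,\dots,Z_{t+k-1})$ that does not depend on $t$, with values in $[0,K^k]$. Likewise, $\hat G_t(\gamma)$ is a function of $(Z_t,\dots,Z_{t+H-1})$ with values in $[0,K^H]$.

The next lemma is the key step. It allows the competing policy to be selected in hindsight.

\begin{lemma}\label{opt_lem}
Let $n+H\leq N$, and fix a policy $\gamma^{w,m}$ for each $w\in\Z^n$ and $m\in\{1,\dots,M\}$. Let $\lambda(w,m)\geq0$ be any random variables with $\sum_m\lambda(w,m)\leq1$ for all $w$. They may depend on the whole trajectory. Then, for every process,
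\[
\frac1TE\sum_{t=n}^{T+n-1}\sum_{m=1}^M\lambda(S^n_t,m)\big(V_t-\hat G_t(\gamma^{S^n_t,m})\big)\leq\beta^H+\epsilon_0+6r_T.
\]
\end{lemma}

\begin{proof}
All sums over $t$ below run from $n$ to $T+n-1$. Define
\[
\Delta_t(\gamma):=\sum_{k=0}^{H-1}\beta^kW_{t,k+1}(\gamma)\delta_{t+k}.
\]

{\bf First step:} By (\ref{lag}) and $Q_s(S_s,U_s)\geq V_s$, we have $\delta_s\leq(1-\beta)C_s+\beta V_{s+1}-V_s+\alpha K$. Thus, on every history,
\[
\sum_{k=0}^{H-1}\beta^k\delta_{t+k}\leq(1-\beta)\sum_{k=0}^{H-1}\beta^kC_{t+k}-V_t+\beta^H+\frac{\alpha K}{1-\beta}.
\]
All terms are functions of the history. We take the expectation given $I_t$ when the actions from time $t$ on are drawn from $\gamma$. By the change of measure, this gives
\begin{align}\label{one_step}
E\big[V_t+\Delta_t(\gamma)-\hat G_t(\gamma)\,\big|\,\F_t\big]\leq\beta^H+\epsilon_0.
\end{align}

{\bf Second step:} Fix a realization and some $k<H$. Since $n+k\leq N$, the state $S_{t+k}$ contains the letters $Z_{t-n},\dots,Z_{t+k-1}$. Hence
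\[
\sum_m\lambda(S^n_t,m)W_{t,k+1}(\gamma^{S^n_t,m})=\frac{g_k(S_{t+k},U_{t+k})}{p_{t+k}(U_{t+k})}
\]
for a function $g_k\geq0$ that does not depend on $t$ and satisfies $\sum_ug_k(s,u)\leq K^k$. By (\ref{iter}), at every time $j$,
\[
\frac{g_k(S_j,U_j)}{p_j(U_j)}\,\delta_j=\frac1\alpha\sum_{s,u}g_k(s,u)\big(Q_{j+1}(s,u)-Q_j(s,u)\big).
\]
The right side telescopes in $j$, and the table stays in $[0,1]$. Therefore, on every realization,
\begin{align}\label{telescope}
\Big|\sum_t\sum_m\lambda(S^n_t,m)\Delta_t(\gamma^{S^n_t,m})\Big|\leq\frac D\alpha\sum_{k=0}^{H-1}K^k\leq\frac{DK^H}{\alpha}\leq Tr_T.
\end{align}

{\bf Final step:} For fixed $(w,m)$, let
\[
\chi_t^{w,m}:=\one_{\{S^n_t=w\}}\big(V_t+\Delta_t(\gamma^{w,m})-\hat G_t(\gamma^{w,m})\big).
\]
This variable is $\F_{t+H}$-measurable, and $|\chi_t^{w,m}|\leq3K^H$ because $K\geq3$. The centered variables $\tilde\chi^{w,m}_t:=\chi^{w,m}_t-E[\chi^{w,m}_t|\F_t]$ are uncorrelated at lags of $H$ or more, so
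\[
E\Big|\sum_t\tilde\chi_t^{w,m}\Big|\leq3K^H\sqrt{2HT}.
\]
By (\ref{one_step}) and the conditions on $\lambda$,
\[
\sum_{w,m}\lambda(w,m)\sum_t\chi_t^{w,m}\leq T(\beta^H+\epsilon_0)+\sum_{w,m}\Big|\sum_t\tilde\chi_t^{w,m}\Big|.
\]
There are at most $DM$ pairs $(w,m)$, so the last term has expectation at most $5Tr_T$. Removing the terms $\Delta_t$ with (\ref{telescope}) completes the proof.
\end{proof}

\subsection{Error Analysis against Finite-State Controllers}\label{main_sec}

A finite-state controller can keep information for an arbitrarily long time, while the learner cannot. The following deterministic lemma shows that this information can be replaced by a guess based on the window. Let $B:=\lfloor N/H\rfloor$.

\begin{lemma}\label{entropy_lem}
Fix a sequence of letters $(z_t)_{t\geq0}$ and a sequence $m_0,\dots,m_{T-1}\in\{1,\dots,M\}$. For $0\leq i<B$, write
\[
w^i_t:=(z_t,\dots,z_{t+iH-1}),\qquad b^i_t:=(z_{t+iH},\dots,z_{t+(i+1)H-1}).
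\]
Let $\lambda_i(w,m)$ be the fraction of the times $t<T$ with $w^i_t=w$ at which $m_t=m$, and let it be zero if there is no such time. Then, for any functions $\psi_i$ with values in $[0,1]$,
\[
\frac{1}{BT}\sum_{i=0}^{B-1}\sum_{t=0}^{T-1}\Big(\sum_m\lambda_i(w^i_t,m)\psi_i(m,w^i_t,b^i_t)-\psi_i(m_t,w^i_t,b^i_t)\Big)\leq\sqrt{\frac{H\log M}{N}}.
\]
\end{lemma}

\begin{proof}
Draw $t$ uniformly from $\{0,\dots,T-1\}$, and regard $m_t$, $w^i_t$ and $b^i_t$ as random variables. Let $\iota_i$ be the conditional mutual information between $m_t$ and $b^i_t$ given $w^i_t$. Since $w^i_t=(b^0_t,\dots,b^{i-1}_t)$, the chain rule gives $\sum_{i<B}\iota_i\leq\log M$.

Draw $m'$ from $\lambda_i(w^i_t,\cdot)$. The relative entropy of the law of $(m_t,w^i_t,b^i_t)$ with respect to the law of $(m',w^i_t,b^i_t)$ equals $\iota_i$. By Pinsker's inequality, the means of $\psi_i$ under these two laws differ by at most $\sqrt{\iota_i/2}$. By concavity, the average over $i$ is at most $\sqrt{\log M/(2B)}$. Finally, $2B\geq N/H$.
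\end{proof}

We define the error term
\begin{align}\label{err}
\Err(M):=2\beta^H+2\epsilon_0+K^H\sqrt{\frac{H\log M}{N}}+10r_T.
\end{align}
The next result compares the learner with a competitor that receives one of $M$ arbitrary messages at time $t$, watches the process for some time, and then takes control.

\begin{prop}\label{key_prop}
Let $\gamma_1,\dots,\gamma_M$ be policies, and let $m_0,\dots,m_{T-1}$ be any random variables with values in $\{1,\dots,M\}$. Write $\gamma_{t,n}:=\gamma_{m_t}[U_t,Y_{t+1},\dots,U_{t+n-1},Y_{t+n}]$. For every process,
\[
\frac1TE\sum_{t=0}^{T-1}C_t\leq\frac{1}{BT}\sum_{i=0}^{B-1}\sum_{t=0}^{T-1}E\big[\hat G_{t+iH}(\gamma_{t,iH})\big]+\Err(M)-r_T.
\]
\end{prop}

\begin{proof}
Let $\lambda_i$ be the weights of Lemma \ref{entropy_lem} for the realized sequences $(Z_t)$ and $(m_t)$. Fix $i<B$ and put $n=iH$, so that $n+H\leq N$ and $w^i_t=S^n_{t+n}$. Let $\gamma^{w,m}$ be the continuation of $\gamma_m$ after the actions and observations in $w$. By (\ref{cost_value}) and Lemma \ref{opt_lem},
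\[
\frac1TE\sum_{t=0}^{T-1}C_t\leq\frac1TE\sum_{t=0}^{T-1}\sum_m\lambda_i(w^i_t,m)\hat G_{t+iH}(\gamma^{w^i_t,m})+2\beta^H+2\epsilon_0+9r_T.
\]
Here $K^{-H}\hat G_{t+iH}(\gamma^{w^i_t,m})$ is a function of $(m,w^i_t,b^i_t)$ with values in $[0,1]$. We average over $i$ and apply Lemma \ref{entropy_lem} to each realization.
\end{proof}

\begin{theorem}\label{main_thm}
For every process, every $T\geq1$ and every $1\leq H\leq N$, the iteration (\ref{iter}) satisfies the following.
\begin{itemize}
\item[i.] If $\gamma$ is a controller with $M$ states, then $\frac1TE[R_T(\gamma)]\leq\Err(M)$.
\item[ii.] If $\gamma$ depends only on the last $N-H$ action--observation pairs, then $\frac1TE[R_T(\gamma)]\leq\Err(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), let $\gamma_m$ be the controller started in state $m$, and let $m_t$ be its state after reading $I_t$. Then $\gamma_{t,n}=\gamma_{m_{t+n}}=\gamma[I_{t+n}]$. By (\ref{unbiased}), for $n\leq N$,
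\[
\sum_{t=0}^{T-1}E\big[\hat G_{t+n}(\gamma[I_{t+n}])\big]\leq\sum_{t=0}^{T-1}E[J_\beta(I_t,\gamma)]+N.
\]
Since $N\leq Tr_T$, the claim follows from Proposition \ref{key_prop}.

For (ii), let $n=N-H$. For $t\geq n$, the policy $\gamma[I_t]$ is determined by $S^n_t$. We apply Lemma \ref{opt_lem} with $M=1$ and $\lambda=1$, and combine it with (\ref{cost_value}) and the last display.
\end{proof}

Given $\epsilon\in(0,1)$ and $M\geq2$, put $\epsilon':=\epsilon(1-\beta)/24$ and choose
\begin{gather}
H=\Big\lceil\frac{\log(8/\epsilon)}{1-\beta}\Big\rceil,\qquad K=\Big\lceil\frac{A}{\epsilon'}\Big\rceil,\qquad\tau=\frac{\epsilon'}{\log A},\qquad\alpha=\frac{\tau\epsilon'}{K^2},\nonumber\\
N=\Big\lceil\frac{16HK^{2H}}{\epsilon^2}\log M\Big\rceil.\label{tuning}
\end{gather}
Each of the first three terms in (\ref{err}) is then at most $\epsilon/4$. Let $T(\beta,\epsilon,M)$ be the smallest $T$ with $10r_T\leq\epsilon/4$.

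\begin{corollary}\label{poly_cor}
With the parameters (\ref{tuning}), we have $E[R_T(\gamma)]\leq\epsilon T$ for every process, every controller $\gamma$ with at most $M$ states, and every $T\geq T(\beta,\epsilon,M)$. For fixed $\beta$, $\epsilon$, $\U$ and $\Y$, the memory length is $O(\log M)$, and both the size of the table and $T(\beta,\epsilon,M)$ are polynomial in $M$.
\end{corollary}

\begin{remark}
There are more than exponentially many controllers with $M$ states, and the algorithm competes with all of them by updating one entry per step. However, the degree of the polynomial is very large, and we do not claim that its dependence on $\epsilon$ and $\beta$ is optimal. Section \ref{rate_sec} shows that a learning time exponential in $1/(1-\beta)$ is necessary for any algorithm.
\end{remark}

\subsection{Almost Sure Universality}\label{as_sec}

We now run the iteration in stages $j=2,3,\dots$, with discount factors $\beta_j$. Stage $j$ uses the parameters (\ref{tuning}) for $(\beta_j,1/j,j)$ and consists of blocks of length $T_j:=T(\beta_j,1/j,j)$. At the start of each block, the learner resets its table and its window. The process is never reset. Stage $j$ ends with the first of its blocks that ends at a time of at least $(j+1)^2T_{j+1}$. We call this the \emph{staged algorithm}.

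\begin{lemma}\label{block_lem}
Let $x_t\in[-1,1]$ be $\F_{t+1}$-measurable, and let $(a_j)$ be a bounded sequence of numbers. Suppose that, for every block of stage $j$, the sum of $x_t$ over the block has conditional mean at most $a_jT_j$ given the history at the start of the block. Then $\limsup_T\frac1T\sum_{t<T}x_t\leq\limsup_ja_j$ almost surely.
\end{lemma}

\begin{proof}
See Appendix \ref{block_app}.
\end{proof}

\begin{theorem}\label{as_thm}
For every process, the staged algorithm satisfies the following almost surely.
\begin{itemize}
\item[i.] If $\beta_j=\beta$ for all $j$, then, simultaneously for all finite-state controllers $\gamma$,
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\big(C_t-J_\beta(I_t,\gamma)\big)\leq0.
\]
\item[ii.] If $\beta_j\to1$, then, with the infimum taken over all finite-state controllers,
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}C_t\leq\inf_\gamma\,\limsup_{\beta\uparrow1}\,\sup_hJ_\beta(h,\gamma).
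\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix a controller $\gamma$ with $M$ states. Given the history $h$ at the start of a block, the future is again a process, and $\gamma[h]$ is again a controller with $M$ states. Let $x_t:=C_t-J_{\beta_j}(I_t,\gamma)$ during stage $j$. By Corollary \ref{poly_cor}, Lemma \ref{block_lem} applies with $a_j=1/j$ for $j\geq M$ and $a_j=1$ otherwise. Hence $\limsup_T\frac1T\sum_{t<T}x_t\leq0$ almost surely.

Part (ii) follows by taking a sequence of controllers that approaches the infimum. For (i), a coupling of the actions gives
\begin{align}\label{lip}
|J_\beta(h,\gamma)-J_\beta(h,\gamma')|\leq\frac{1}{1-\beta}\sup_{h'}\|\gamma(\cdot|h')-\gamma'(\cdot|h')\|_{TV}.
\end{align}
It is thus enough to consider the countably many controllers with rational action probabilities.
\end{proof}

\begin{remark}
The process may contain other decision makers. If every player of a partially observed stochastic game with finite actions and observations runs the staged algorithm independently, then Theorem \ref{as_thm} holds for each player. No coordination of the exploration and no irreducibility condition is needed.
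\end{remark}

\section{On the Optimal Rate under Function Approximation}\label{rate_sec}

In this section, we replace finite-state controllers with a general class of policies, and we ask how small the regret (\ref{regret}) can be when computation is not restricted. We assume that $\beta A>1$, which holds whenever $\beta>1/2$, and we define
\[
\kappa:=\frac{\log(1/\beta)}{\log(A/\beta)}\in(0,1/2).
\]
For the upper bound, we combine the exponential weights method of \cite{auer} with episodes of geometric length. Such episodes were used for posterior sampling in MDPs in \cite{xu}.

\begin{theorem}\label{rate_thm}
There are positive constants $c_1$, $c_2$ and $T_0$, depending only on $\beta$ and $A$, with the following properties.
\begin{itemize}
\item[i.] Let $T,\ell\geq1$, and let $\Gamma$ be a set of policies with $\log|\Gamma|\leq\ell$. There is a learner with
\[
E[R_T(\gamma)]\leq c_1T^{1-\kappa}\ell^{\kappa}
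\]
for every process and every $\gamma\in\Gamma$.
\item[ii.] Let $\Y=\{0,1\}$, $c(u,y)=y$, $T\geq T_0$ and $\log T\leq\ell\leq T$. There is a set $\Gamma$ with $\log|\Gamma|\leq\ell$ such that every learner has
\[
E[R_T(\gamma)]\geq c_2T^{1-\kappa}\ell^\kappa/(\log T)^2
\]
for some process and some $\gamma\in\Gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Upper bound:} Since $R_T\leq T$, we may assume that $T>\max\{\ell,1/(1-\beta)\}$. An episode starts at time $0$, and a new one starts at each later time independently with probability $1-\beta$. At the start of episode $j$, the learner draws a policy with probability
\[
w_j(\gamma)\propto\exp\Big(-\zeta\sum_{i<j}\hat L_i(\gamma)\Big)
\]
and follows it throughout the episode. If the episode starts at time $s$ and has length $\Lambda$, we set
\begin{gather*}
a_k(\gamma):=\prod_{i=0}^k\gamma(U_{s+i}|I_{s+i}),\qquad\bar a_k:=\sum_\gamma w_j(\gamma)a_k(\gamma),\\
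\hat L_j(\gamma):=\sum_{k<\min(\Lambda,H)}\frac{a_k(\gamma)}{\bar a_k}\,C_{s+k}.
\end{gather*}
The parameters $\zeta$ and $H$ are chosen below. The standard inequality for exponential weights with nonnegative losses, which follows from $e^{-x}\leq1-x+x^2/2$, gives
\begin{align}\label{hedge}
\sum_j\langle w_j,\hat L_j\rangle\leq\sum_j\hat L_j(\gamma)+\frac\ell\zeta+\frac\zeta2\sum_j\langle w_j,\hat L_j^2\rangle.
\end{align}
The sums run over the episodes that start before $T$, and the last episode is run to its end.

The term $\langle w_j,\hat L_j\rangle$ is the cost paid in the first $H$ steps of episode $j$. A given time falls after the first $H$ steps of its episode with probability at most $\beta^H$. Hence the left side of (\ref{hedge}) has mean at least $E\sum_{t<T}C_t-\beta^HT$.

Now condition on the past at the start of an episode. The probability that $\Lambda>k$ and that the first $k+1$ steps follow a given path is $\beta^k\bar a_k\Pk_k$, where $\Pk_k$ is the product of the factors $\Pk(y|h,u)$ along the path. So $\hat L_j(\gamma)$ has conditional mean at most $J_\beta(I_s,\gamma)/(1-\beta)$. The event that an episode starts at time $t\geq1$ is independent of $I_t$. Therefore
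\[
E\sum_j\hat L_j(\gamma)\leq E\sum_{t<T}J_\beta(I_t,\gamma)+\frac1{1-\beta}.
\]
For $k\leq k'$, summing out the steps $k+1,\dots,k'$ shows that the conditional mean of $\one_{\{\Lambda>k'\}}\sum_\gamma w_j(\gamma)a_k(\gamma)a_{k'}(\gamma)/(\bar a_k\bar a_{k'})$ equals
\[
\beta^{k'}\sum_{\text{paths with }\bar a_k>0}\Pk_k\sum_\gamma\frac{w_j(\gamma)a_k(\gamma)^2}{\bar a_k}\leq\beta^{k'}\sum_{\text{paths}}\Pk_k=\beta^{k'}A^{k+1},
\]
where the paths have $k+1$ steps. Thus $\langle w_j,\hat L_j^2\rangle$ has conditional mean at most $2\Sigma_H/(1-\beta)$, where $\Sigma_H:=\sum_{k<H}\beta^kA^{k+1}$. The expected number of episodes is at most $2(1-\beta)T$. With $\zeta=\sqrt{\ell/(2T\Sigma_H)}$, we obtain
\[
E[R_T(\gamma)]\leq\beta^HT+2\sqrt{2T\ell\,\Sigma_H}+\frac1{1-\beta}.
\]
Take $H=\lceil\log(T/\ell)/\log(A/\beta)\rceil$. Then $\beta^H\leq(\ell/T)^\kappa$ and
\[
\Sigma_H\leq\frac{A\beta^{2H}(A/\beta)^H}{\beta A-1}\leq\frac{A^2}{\beta(\beta A-1)}\,\beta^{2H}\,\frac T\ell,
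\]
which proves (i).

{\bf Lower bound:} Put $d=\lfloor\ell/\log T\rfloor$, $x=T/d$ and $k=\lfloor\log x/\log(A/\beta)\rfloor$. Since $x\geq\log T$, we have $k\geq1$ and $x\geq k+1$ for large $T$.

Time is divided into cycles of length $k+1$, whose types run through $1,\dots,d$ periodically. Type $j$ has a password $\omega_j\in\U^k$. The first $k$ actions of a cycle cost nothing and spell a word. In the last step, the first action of $\U$ is a \emph{bet}. It costs $0$ if the word is the password and $1$ otherwise. Every other action costs a fair random bit.

Let $\gamma_\omega$ be the policy that spells the password and bets exactly when the word is correct. It is optimal from every history of the process with passwords $\omega$. The set $\Gamma$ of these policies has $\log|\Gamma|=dk\log A\leq\ell$.

Write $J_t=J_\beta(I_t,\gamma_\omega)$ and $g_t:=E[(1-\beta)C_t+\beta J_{t+1}-J_t|I_t,U_t]/(1-\beta)\geq0$. Summation gives
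\[
E[R_T(\gamma_\omega)]\geq E\sum_{t<T}g_t-\frac1{1-\beta}.
\]
A lost bet contributes $1/2$ to $\sum_tg_t$. Any complete cycle without a winning bet contributes at least $\beta^k/2$.

Draw the passwords independently and uniformly, and fix a type $j$. Condition on the other passwords, the random bits, and the internal randomness of the learner. Consider the run of length $T$ in which all bets of type $j$ lose. List the words of its first $\lfloor A^k/2\rfloor$ bets of type $j$, or of all of them if there are fewer. With probability at least $1/2$, the password $\omega_j$ is not on this list. In that case the true run either loses $\lfloor A^k/2\rfloor$ bets of type $j$ or wins none. Each type has at least $\lfloor x/(k+1)\rfloor$ complete cycles, so on average over $\omega$,
\[
E\sum_{t<T}g_t\geq\frac d4\min\Big\{\Big\lfloor\frac{A^k}2\Big\rfloor,\ \beta^k\Big\lfloor\frac{x}{k+1}\Big\rfloor\Big\}.
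\]
Part (ii) follows from $A^k\geq x^{1-\kappa}/A$, $\beta^k\geq x^{-\kappa}$, $k=O(\log T)$ and $d\geq\ell/(2\log T)$.
\end{proof}

For $d=1$, the policies in the lower bound are controllers with $O(\log T)$ states. Up to logarithmic factors, an average regret of $\epsilon$ against them requires $T\geq\epsilon^{-1/\kappa}$, and $1/\kappa$ is of order $\log A/(1-\beta)$ as $\beta\to1$.

The upper bound applies to linear function approximation. Let ${\bf\Phi}(h,u)\in[-1,1]^d$ be any vector of basis functions of the history and the action, and let $\gamma_\theta(u|h)\propto\exp(-\theta^\intercal{\bf\Phi}(h,u))$.

\begin{corollary}
For $T,\varrho\geq1$, there is a learner such that, for every process and every $\theta$ with $\|\theta\|_1\leq\varrho$,
\[
E[R_T(\gamma_\theta)]\leq c_1T^{1-\kappa}\big(d\log(1+2\varrho T)\big)^\kappa+\frac1{1-\beta}.
\]
\end{corollary}

\begin{proof}
The ball has a $(1/T)$-net in $\|\cdot\|_1$ with at most $(1+2\varrho T)^d$ points, and $\|\gamma_\theta(\cdot|h)-\gamma_{\theta'}(\cdot|h)\|_{TV}\leq\|\theta-\theta'\|_1$. We apply Theorem \ref{rate_thm}(i) to the net and use (\ref{lip}).
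\end{proof}

No value function is required to be close to the span of the basis functions. On the other hand, this learner keeps one weight per policy, so it is not computationally efficient.

\section{Near Optimality for POMDPs without Filter Stability}\label{pomdp_sec}

\subsection{Partially Observed Markov Decision Processes}

Let the hidden state $X_t$ and the measurement $O_t$ take values in Borel spaces $\X$ and $\mathbb{O}$. The state evolves as $X_{t+1}\sim\T(\cdot|X_t,U_t)$, and $O_{t+1}$ is drawn from an arbitrary channel given $X_{t+1}$. The stage cost is a measurable function $c_0:\X\times\U\to[0,1]$. As in \cite{kara26}, the learner sees the realized costs. It replaces $c_0(X_t,U_t)$ with a bit $C_t$ that has this mean, and runs (\ref{iter}) on
\[
Y_{t+1}=(q(O_{t+1}),C_t),
\]
where $q$ is a quantizer with finitely many values.

An admissible policy may use all of the unquantized information $\bar I_t=(U_s,O_{s+1},C_s)_{s<t}$. Let $\pi_t$ be the conditional law of $X_t$ given $\bar I_t$, and let $J^*_\beta(\pi_t)$ be the optimal normalized discounted cost from time $t$. Since $\U$ is finite, $J^*_\beta$ is Borel and is attained by a stationary policy of the belief MDP.

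We measure the distance between hidden states by
\[
d(x,x'):=\max_u\Big(\|\T(\cdot|x,u)-\T(\cdot|x',u)\|_{TV}+|c_0(x,u)-c_0(x',u)|\Big).
\]

\begin{assumption}\label{net}
For every $\eta>0$, there are finitely many points $x^1,\dots,x^{M_\eta}$ such that the set $\X_\eta:=\{x:\min_md(x,x^m)\leq\eta\}$ satisfies $\T(\X_\eta|x,u)\geq1-\eta$ for all $(x,u)$.
\end{assumption}

The assumption holds in each of the following cases:
\begin{itemize}
\item[1)] $\X$ is finite.
\item[2)] $\X$ is compact, $c_0$ is continuous, and $\T$ is continuous in total variation.
\item[3)] $\T(\cdot|x,u)\leq\nu$ for a finite measure $\nu$, with no continuity condition. Indeed, $L_1(\nu)$ is separable, so countably many $d$-balls of radius $\eta$ cover $\X$. Finitely many of them cover all but a set of $\nu$-measure $\eta$.
\end{itemize}
The assumption does not involve the channel. It allows reducible and periodic dynamics, and it does not imply filter stability.

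\subsection{Near Optimality under Discretization}

For ${\bf u}\in\U^n$, let $v(x,{\bf u})$ be the smallest expected value of $G_n$ when $X_0=x$, the first $n$ actions are ${\bf u}$, and an admissible policy acts afterwards. Let $v_q(x,{\bf u})$ be the same quantity for policies that see the measurements only through $q$. We define the quantization loss
\[
L_q:=\max_{m\leq M_\eta}\ \max_{n\leq N}\sum_{{\bf u}\in\U^n}\big(v_q(x^m,{\bf u})-v(x^m,{\bf u})\big).
\]
It is zero if $\mathbb{O}$ is finite and $q$ is the identity.

\begin{lemma}\label{quant_lem}
Fix $N$ and $\eta$. Then $L_q\to0$ along any refining sequence of quantizers that generates the Borel $\sigma$-algebra of $\mathbb{O}$.
\end{lemma}

\begin{proof}
See Appendix \ref{quant_app}.
\end{proof}

\begin{theorem}\label{pomdp_thm}
Under Assumption \ref{net}, for every prior, every $\eta>0$ and every $T\geq1$, the iteration (\ref{iter}) satisfies
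\[
\frac1TE\sum_{t=0}^{T-1}\big(C_t-J^*_\beta(\pi_t)\big)\leq\Err(M_\eta)+3\eta+L_q.
\]
\end{theorem}

The parameters (\ref{tuning}) do not depend on the observation alphabet. We can therefore fix $\eta$ and the parameters, then refine $q$, and then let $T$ grow. This makes the bound arbitrarily small.

\begin{proof}
Let $\gamma_m$ be a policy on quantized histories that is optimal, among such policies, after every history of the model started at $X_0=x^m$. It exists by dynamic programming on the countable set of histories. Let $m_t$ be the first index that minimizes $d(X_t,x^m)$. We apply Proposition \ref{key_prop} with these choices.

Fix $t\geq1$ and $n\leq N$, and condition on $(\bar I_t,X_t)$. Write $m=m_t$. Consider two strategies that start at time $t$ and imitate the learner for $n$ steps. The first then follows $\gamma_{t,n}$, and the second follows the optimal policy of the original model. Under the conditioning, these are fixed strategies. Let $a(x)$ and $b(x)$ be the expected values of $G_{t+n}$ under them when the hidden state at time $t$ is set to $x$. By the change of measure in Section \ref{opt_sec} and by optimality, respectively,
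\[
E\big[\hat G_{t+n}(\gamma_{t,n})\big]\leq E[a(X_t)],\qquad E[b(X_t)]=E[J^*_\beta(\pi_{t+n})].
\]
If $X_t\in\X_\eta$, then the laws of $(U_t,C_t,X_{t+1})$ from $X_t$ and from $x^m$ are within $\eta$ in total variation. The same then holds for the laws of the entire future, so
\[
|a(X_t)-a(x^m)|\leq\eta,\qquad|b(X_t)-b(x^m)|\leq\eta.
\]

We next show that $a(x^m)\leq b(x^m)+L_q$. In the model started at $x^m$, let $h$ be a quantized history of length $n$, and let $P(h)$ be the probability of its observations when its actions are applied open loop. Let $j_q(h)$ be the optimal cost after $h$ with quantized measurements. Let $j(h)$ be the conditional mean, given $h$, of the optimal cost with unquantized measurements. Clearly $j(h)\leq j_q(h)$.

The learner uses only quantized data. So it produces $h$ with probability at most $P(h)$, and the conditional law of the hidden states and measurements given $h$ is the same as in open loop. Hence
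\begin{align*}
a(x^m)-b(x^m)&\leq\sum_hP(h)\big(j_q(h)-j(h)\big)\\
&=\sum_{{\bf u}\in\U^n}\big(v_q(x^m,{\bf u})-v(x^m,{\bf u})\big)\leq L_q.
\end{align*}
Since $X_t\notin\X_\eta$ has probability at most $\eta$, we conclude that
\[
E\big[\hat G_{t+n}(\gamma_{t,n})\big]\leq E[J^*_\beta(\pi_{t+n})]+3\eta+L_q.
\]
We insert this in Proposition \ref{key_prop}. The term $t=0$ and the shift of the time index add at most $(N+1)/T\leq r_T$.
\end{proof}

\subsection{Asymptotic Optimality for Discounted and Average Costs}

Against the optimal policy, gains at some times cannot hide losses at other times. Small regret therefore means that the learner is near optimal from most of the histories that it visits.

\begin{corollary}
Let Assumption \ref{net} hold, let $\mathbb{O}$ be finite, and let $q$ be the identity. For every prior, the staged algorithm satisfies the following almost surely.
\begin{itemize}
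\item[i.] If $\beta_j=\beta$ for all $j$, then
\[
\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\big|E[G_t|\F_t]-J^*_\beta(\pi_t)\big|=0.
\]
\item[ii.] Suppose that $\beta_j\to1$, and that a constant $\rho^*$ and a bounded measurable function $f$ solve the average cost optimality equation
\[
\rho^*+f(\pi)=\min_uE\big[C_0+f(\pi_1)\,\big|\,\pi_0=\pi,U_0=u\big].
\]
Then $\frac1T\sum_{t<T}c_0(X_t,U_t)\to\rho^*$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{pomdp_thm} holds for every prior, so it applies to each block conditionally on the past. Let $x_t:=C_t-J^*_{\beta_j}(\pi_t)$ during stage $j$. Lemma \ref{block_lem} applies with $a_j=1/j+3\eta$ for $j\geq M_\eta$. Letting $\eta\to0$ along a sequence gives
\begin{align}\label{pomdp_as}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}x_t\leq0\quad\text{a.s.}
\end{align}

For (i), let $\bar G_t:=E[G_t|\F_t]$. The variables $(1-\beta)C_t+\beta\bar G_{t+1}-\bar G_t$ are bounded martingale differences, so $\frac1T\sum_{t<T}(C_t-\bar G_t)\to0$. Since $\bar G_t\geq J^*_\beta(\pi_t)$, the claim follows from (\ref{pomdp_as}).

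For (ii), the policy that attains the minimum in the optimality equation shows that $J^*_\beta\leq\rho^*+2(1-\beta)\|f\|_\infty$. Hence (\ref{pomdp_as}) gives $\limsup_T\frac1T\sum_{t<T}C_t\leq\rho^*$. Under any policy, $E[C_t+f(\pi_{t+1})-f(\pi_t)|\F_t]\geq\rho^*$, so the martingale strong law gives $\liminf_T\frac1T\sum_{t<T}C_t\geq\rho^*$. Finally, $C_t-c_0(X_t,U_t)$ is a bounded martingale difference for the filtration that includes the hidden states.
\end{proof}

\appendix

\section{Proof of Lemma \ref{block_lem}}\label{block_app}

Number the blocks by $b=1,2,\dots$. Let block $b$ have length $l_b$ and end at time $t_b$. Let $\tilde x_b$ be the sum of $x_t$ over the block minus its conditional mean given the history at the start of the block. The $\tilde x_b$ are martingale differences with $E[\tilde x_b^2]\leq l_b^2$.

Stage $j\geq3$ starts at a time $s_j\geq j^2T_j$. Its blocks therefore satisfy
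\[
\sum_{b\text{ in stage }j}\frac{l_b^2}{t_b^2}\leq\sum_{i=1}^\infty\frac{T_j^2}{(s_j+iT_j)^2}\leq\frac{T_j}{s_j}\leq\frac1{j^2}.
\]
Hence $\sum_b\tilde x_b/t_b$ converges almost surely, and Kronecker's lemma gives $t_b^{-1}\sum_{b'\leq b}\tilde x_{b'}\to0$. Each stage is finite, so the sum of the conditional means up to block $b$, divided by $t_b$, has limit superior at most $\limsup_ja_j$. This proves the claim along the times $t_b$. It extends to all times because $l_{b+1}/t_b\to0$. \qed

\section{Proof of Lemma \ref{quant_lem}}\label{quant_app}

It suffices to show that $v_q(x,{\bf u})\to v(x,{\bf u})$ for fixed $x$ and ${\bf u}\in\U^n$. Take a deterministic policy that attains $v(x,{\bf u})$, and fix $L>n$ and $\epsilon>0$.

Let $\nu$ be the sum, over all action strings in $\U^L$ applied open loop, of the laws of $(O_1,\dots,O_L)$. It is a finite measure, and the law of $(O_1,\dots,O_L)$ under any admissible policy is at most $\nu$.

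The first $L$ decisions of the chosen policy are given by finitely many measurable $\U$-valued functions of the past measurements, one for each string of past actions and cost bits. The quantizers generate the product $\sigma$-algebra. Hence, for all sufficiently fine $q$, these functions agree with functions of the quantized past measurements outside a common set of $\nu$-measure at most $\epsilon$.

The resulting quantized policy takes the same first $L$ actions as the original one with probability at least $1-\epsilon$. Therefore
\[
0\leq v_q(x,{\bf u})-v(x,{\bf u})\leq\epsilon+\beta^{L-n}.
\]
Since $L$ and $\epsilon$ are arbitrary, the claim follows. \qed

\end{document}
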